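# Identity Testing of Markov Chains from One Trajectory: A Most-Visited-State Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding, from a single trajectory, whether an unknown Markov chain on $n$ states equals a given reference chain or is at spectral distance at least $\varepsilon$ from it. Daskalakis, Dikkala and Gravin (2018) conjectured that $\Theta(n/\varepsilon)$ steps are necessary and sufficient for symmetric chains. The best upper bound known to us that depends only on $n$ and $\varepsilon$ is $\tilde O(n/\varepsilon^4)$. We prove the conjecture, with no logarithmic loss. The bound holds for every reversible reference, against arbitrary alternatives and from any initial state. Our test inspects only the states that the trajectory happens to visit often. We also determine the sample complexity, up to logarithmic factors, for non-reversible references and for Markov decision processes run by an unknown policy.

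## 1 Introduction

Markov chains are a standard model for sequential data in operations, medicine and the sciences. A model is often fitted on one population and then used on another, so it must be checked against new observations. These frequently consist of one trajectory that the analyst can neither restart nor steer.

This work concerns the basic form of that check. We know a reference kernel $Q$ and observe a trajectory of an unknown kernel $P$. We must distinguish $P=Q$ from $\mathrm{Dist}(P,Q)\ge\varepsilon$, where the distance measures how fast the two trajectory laws separate. Daskalakis, Dikkala and Gravin (2018) introduced this problem. For symmetric chains they proved a lower bound of $\Omega(n/\varepsilon)$ and conjectured that it is tight.

There are two obstacles. First, a trajectory of this length may miss most states, because no bound on hitting or mixing times is assumed. Second, even a chain that mixes at once provides only about $1/\varepsilon$ samples of each row, far too few to test a row on its own.

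Our starting point is an idea of Sun, Qi and Shen (2024) for online MDPs with finitely many transition prototypes. They compare each prototype with the data only at the most-sampled state-action pair of a layer. By the pigeonhole principle, that pair has many samples whatever the policy does. A comparability condition, their Assumption 1, then carries the conclusion to the rest of the layer, so exploration is unnecessary.

We use the same plan to dispense with hitting times. It needs two changes. The alternative is no longer one of finitely many prototypes, so we pool weak evidence from all heavily visited states. Comparability can no longer be assumed, so we prove it: the discrepancy at those states controls the global distance.

Our contributions are the following.

1. We give a test, MVS-LRT, that uses $O(n/\varepsilon)$ steps for every reversible reference (Theorem 1). This proves the conjecture. The alternative need not be reversible, and the bound does not involve the stationary distribution.
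2. We give a variant that uses $O\big((n/\varepsilon)\log^2(n/\varepsilon)\big)$ steps for an arbitrary reference (Theorem 3). We know of no earlier bound in $n$ and $\varepsilon$ alone for this case.
3. For MDPs with $A$ actions and an unknown adaptive policy, we show that the sample complexity is $\tilde\Theta(nA/\varepsilon)$ (Theorems 2 and 3).

## 2 Related Work

The spectral radius that defines our distance goes back to Kazakos (1978). The table compares our bounds with the results known to us for this distance. Here $\pi_*\le 1/n$ is the smallest stationary probability of $Q$.

| Work | Assumptions | Trajectory length |
|---|---|---|
| Daskalakis, Dikkala and Gravin (2018) | $P,Q$ symmetric | $\tilde O(\text{hitting time}+n/\varepsilon)$ |
| Cherapanamjeri and Bartlett (2019) | $P,Q$ symmetric | $\tilde O(n/\varepsilon^4)$ |
| Fried and Wolfer (2022) | $P,Q$ reversible, with close stationary laws | $\tilde O(1/(\pi_*\varepsilon^4))$ |
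| Theorem 1 | $Q$ reversible | $O(n/\varepsilon)$ |
| Theorem 3 | none | $\tilde O(n/\varepsilon)$ |

The closest work is that of Cherapanamjeri and Bartlett. They partition the reference into well-connected pieces and test a piece in which the trajectory stays long enough. Our analysis builds a test vector from the visit counts and needs no partition. Wolfer and Watanabe (2023) reduce reversible testing with a common stationary law to the symmetric case. Wolfer and Kontorovich (2020) and Chan, Ding and Li (2021) use the largest row-wise distance, which forces the trajectory to cover the state space. For independent samples, optimal identity testing in Hellinger distance is due to Daskalakis, Kamath and Wright (2018).

A separate literature discriminates among finitely many known kernels. It includes Sun, Qi and Shen (2024) and the work on multiple-environment MDPs (Raskin and Sankur 2014; Bordais and Raskin 2026). There the true kernel is assumed to be on the list. Our tests make no such assumption.

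We use several established tools. Likelihood ratios with a predictable plug-in alternative go back to Wald (1947); see Ramdas et al. (2023), and Fields, Javidi and Shekhar (2025) for Markov chains. The energy of the square root of an occupation measure is the rate function of Donsker and Varadhan (1975). It also appears in martingales for reinforced processes (Sabot and Tarrès 2016). The symmetrization step in Lemma 2 is a case of Kingman's (1961) inequality. The policy-improvement step in Lemma 6 is standard for multiplicative decision chains (Rothblum 1984). We prove the forms that we need.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

Let $P$ and $Q$ be stochastic matrices on a set of $n\ge2$ states. The tester knows $Q$ and observes $X_0,\dots,X_m$, drawn from $P$ with an arbitrary initial state $X_0=x_0$.

**Distance.** Let $S(x,y)=\sqrt{P(x,y)Q(x,y)}$, and let $\rho$ denote the spectral radius. Define
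$$\mathrm{Dist}(P,Q)=1-\rho(S).$$
The Bhattacharyya coefficient of the two laws of $(X_0,\dots,X_m)$ is $(S^m\mathbf 1)(x_0)$. Thus $\rho(S)$ is its exponential decay rate from the least informative initial state.

**Testing.** A test must accept with probability at least $2/3$ when $P=Q$. It must reject with probability at least $2/3$ when $\mathrm{Dist}(P,Q)\ge\varepsilon$, where $\varepsilon\in(0,1]$.

**Reversibility.** We call $Q$ reversible if $\pi_xQ(x,y)=\pi_yQ(y,x)$ for some positive vector $\pi$. Symmetric matrices are reversible. Irreducibility is not required.

### 3.2 Preliminaries

**Counts.** Let $N_t(x)$ count the times $s<t$ with $X_s=x$, and let $N_t(x,y)$ count those that also have $X_{s+1}=y$. Write $\hat P_t(x,y)=N_t(x,y)/N_t(x)$ and $N=N_m$.

**Row discrepancy.** Fix $x$, and put $p=P(x,\cdot)$ and $q=Q(x,\cdot)$. On the support of $p$, let $w_x(y)=\min\{p_y/q_y,3\}$. For $Y\sim p$, define $D_x=\mathbb E\,w_x(Y)-1$. Subtracting $\sum_y(p_y-q_y)=0$ gives
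$$D_x=\sum_{y:\ p_y\le3q_y,\ q_y>0}\frac{(p_y-q_y)^2}{q_y}+\sum_{y:\ p_y>3q_y}(p_y+q_y).$$
Termwise comparison, together with $w_x\le 3$, yields
$$\sum_y(\sqrt{p_y}-\sqrt{q_y})^2\le D_x\le2,\qquad \mathbb E(w_x(Y)-1)^2\le4D_x,\qquad \mathbb P(p_Y>3q_Y)\le D_x.\tag{1}$$

**Energy.** Let $\bar Q(x,y)=\sqrt{Q(x,y)Q(y,x)}$. For $f\in\mathbb R^n$, define
$$\mathcal E(f)=\frac12\sum_{x,y}\Big(f_x\sqrt{Q(x,y)}-f_y\sqrt{Q(y,x)}\Big)^2=f^\top(I-\bar Q)f.$$
Square roots and positive parts of vectors are taken coordinatewise. The first expression shows that $\sqrt{\mathcal E}$ is a seminorm and that $\mathcal E(f_+)\le\mathcal E(f)$.

## 4 The MVS-LRT Algorithm

This section describes how the test selects states and combines their evidence. Until Section 6, $Q$ is reversible and $m\ge16n$.

> **Algorithm 1: Most-Visited-State Likelihood Ratio Test (MVS-LRT)**
>
> 1. Set $\eta=1/(32n)$ and $W=1$.
> 2. For each state $x$, compute $G_x=\sum_{t\ge0}(1-1/m)^tQ^t(x_0,x)$ and the threshold $\ell_x=1+G_x/16$.
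> 3. For $t=0,\dots,m-1$, with $(x,y)=(X_t,X_{t+1})$:
>    - If $Q(x,y)=0$, set $W=\infty$.
>    - Otherwise, if $N_t(x)\ge\ell_x$, multiply $W$ by $\dfrac{(1-\eta)Q(x,y)+\eta\hat P_t(x,y)}{Q(x,y)}$.
> 4. Compute the balance statistic $B=\mathcal E(\sqrt{N+\ell})+\sum_xN(x)/\ell_x$.
> 5. Reject if $W\ge10$ or $B>1000n$. Otherwise accept.

We call $\mathcal T=\{t<m:N_t(X_t)\ge\ell_{X_t}\}$ the set of *tested times*. At these times, $W$ compares $Q$ with a predictor moved slightly toward the empirical row. The small weight $\eta$ keeps the noise of the empirical row from overwhelming its signal. The statistic $B$ checks that the visit counts are plausible under $Q$.

The algorithm uses neither $\varepsilon$ nor $\pi$, and it takes $O(m+n^3)$ arithmetic operations (Appendix A). Its thresholds have the following properties.

**Lemma 1.** *We have $\ell_x\ge1$, $\sum_x\ell_x\le m/8$ and $\mathcal E(\sqrt\ell)\le2n$. If $P=Q$, then $\mathbb E\sum_xN(x)/\ell_x\le44n$.*

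A correct reference is therefore rarely rejected.

**Proposition 1.** *If $P=Q$, then $\mathbb EB\le91n$, and Algorithm 1 accepts with probability at least $4/5$.*

The counts $N(x)$ need not concentrate, since the chain may be trapped in a random region. Proposition 1 says that their energy is $O(n)$ nevertheless. All proofs are in the appendices.

## 5 Theoretical Results

We first bound the trajectory length that Algorithm 1 needs. We then turn to optimality and to higher confidence.

### 5.1 Analysis of Sample Complexity

The argument has three steps. We bound the distance by a weighted sum of row discrepancies (Lemma 2). We place the weights on the heavily visited states (Lemma 3). Finally, we show that $W$ accumulates those discrepancies (Lemmas 4 and 5).

The first lemma takes the place of the comparability assumption of Sun, Qi and Shen.

**Lemma 2.** *For all stochastic matrices $P,Q$ and all $f\ge0$,*
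$$\mathrm{Dist}(P,Q)\,\|f\|_2^2\le6\,\mathcal E(f)+6\sum_xf_x^2D_x.$$

The thresholds sum to at most $m/8$, so most visits occur above threshold. When $B$ is small, these visits supply a vector $f$ of large norm and low energy.

**Lemma 3.** *On every trajectory with $B\le1000n$, and for every $P$,*
$$\sum_{t\in\mathcal T}D_{X_t}\ge\frac m{24}\,\mathrm{Dist}(P,Q)-2010n.$$

It remains to detect a total discrepancy of order $n$. We measure estimation error in row $x$ by the positive semidefinite form
$$\|\nu\|_x^2=\frac1{D_x}\Big(\sum_y\nu_yw_x(y)\Big)^2+36\eta\sum_y\frac{\nu_y^2}{P(x,y)}.$$
The sums run over the support of $P(x,\cdot)$, and the first term is omitted when $D_x=0$.

**Lemma 4.** *Let $p=P(x,\cdot)$, $q=Q(x,\cdot)$ and $Y\sim p$, and let $e_Y$ be the indicator vector of $Y$. Then $\mathbb E\|e_Y-p\|_x^2\le6$. Moreover, for every distribution $z$ supported within the support of $p$,*
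$$\mathbb E\,\frac{q_Y}{(1-\eta)q_Y+\eta z_Y}\le1-\eta\Big(\frac{D_x}2-\|z-p\|_x^2\Big),$$
*where the ratio is read as $0$ if $q_Y=0$.*

The number of samples of a row depends on the samples themselves. The next lemma handles this without a union bound. Put
$$c_t=\frac1{\max\{N_t(X_t)+1,\ \ell_{X_t}\}}.$$

**Lemma 5.** *Fix any thresholds $\ell_x\ge1$ and any $V>0$. With probability at least $4/5$, either $\sum_{t<m}c_t>V$ or*
$$\ln W\ge\eta\Big(\frac12\sum_{t\in\mathcal T}D_{X_t}-120V\Big)-\ln10.$$

Proposition 1 and Lemmas 3 and 5 give the main result.

**Theorem 1.** *Let $Q$ be reversible and $m\ge6\cdot10^6\,n/\varepsilon$. From any initial state, Algorithm 1 accepts with probability at least $4/5$ if $P=Q$. It rejects with probability at least $4/5$ for every stochastic matrix $P$ with $\mathrm{Dist}(P,Q)\ge\varepsilon$.*

We have not optimized the constant.

### 5.2 Optimality and High-Confidence Guarantee

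The matching lower bound is due to Daskalakis, Dikkala and Gravin. For completeness, Appendix B gives a short proof in the style of Paninski (2008).

**Theorem 2 (Lower bound).** *Let $n$ be even and $\varepsilon\le1/8$. There is a symmetric $Q$ for which no test succeeds with $m\le n/(200\varepsilon)$, even if $P$ is known to be symmetric.*

The sample complexity is therefore $\Theta(n/\varepsilon)$ for both symmetric and reversible chains. The hard reference mixes in one step, so slow mixing adds nothing to the worst-case order.

Repeating the test gives an elimination rule for prototypes that remains valid when none of them is correct.

**Corollary 1.** *Given reversible prototypes $Q^1,\dots,Q^K$ and $\delta\le1/2$, a trajectory of length $O((n/\varepsilon)\log(K/\delta))$ suffices for the following. With probability at least $1-\delta$, every prototype equal to $P$ is retained and every prototype at distance at least $\varepsilon$ from $P$ is discarded.*

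## 6 Extension to Non-reversible and Controlled Chains

Now let $P$ and $Q$ be MDP kernels with $n$ states and $A$ actions. The tester sees states and actions. The actions come from an unknown policy, which may be randomized and history dependent. Define
$$\mathrm{Dist}(P,Q)=\min_\mu\ \mathrm{Dist}(P^\mu,Q^\mu),$$
where $\mu$ ranges over deterministic stationary policies and $P^\mu,Q^\mu$ are the induced chains. The case $A=1$ covers all Markov chains.

Rows are now state-action pairs, and $x_t$ denotes the pair used at time $t$. The variant MVS-LRT-2 (Appendix C) sets all thresholds to one. It replaces the balance check by rejecting any *rare* transition, meaning one with $Q$-probability below $1/(10nm)$. Let $\Lambda=\ln(10nm)$. The following lemma replaces Lemma 3.

**Lemma 6.** *Suppose $\mathrm{Dist}(P,Q)\ge\varepsilon$ and $m\ge n/\varepsilon$. Under any policy, with probability at least $9/10$, either a rare transition occurs or*
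$$\sum_{t<m}D_{x_t}\ge\frac{2\varepsilon m}{9\Lambda}-n-1.$$

**Theorem 3.**

*(a) If $m\ge1600\,(nA/\varepsilon)\ln^2(10nm)$, then MVS-LRT-2 has both error probabilities at most $3/10$, for every reference, policy and initial state.*

*(b) If $n\ge5$, $A\ge\log_2n$ and $\varepsilon\le1/2$, there are a reference and a policy for which no test succeeds with $m\le nA/(30\varepsilon)$.*

For $A<\log_2n$, Theorem 2 with identical actions already matches part (a) up to logarithmic factors.

## 7 Conclusion

We showed that $\Theta(n/\varepsilon)$ steps are necessary and sufficient to test identity to a reversible Markov chain, which proves the conjecture of Daskalakis, Dikkala and Gravin. The test works where the trajectory has supplied data, and an energy inequality shows that those states determine the answer. For non-reversible and controlled chains our bounds are tight only up to logarithmic factors. Whether these factors can be removed remains open.

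## A Additional Analysis of Algorithm 1

**Computational complexity.** The row vector $G$ solves $G(I-(1-1/m)Q)=e_{x_0}^\top$, which takes $O(n^3)$ operations. Each transition updates two counts and $W$ in constant time. Computing $B$ takes $O(n^2)$ operations.

**Symmetric references.** The analysis uses the thresholds only through Lemma 1. For symmetric $Q$, the constant choice $\ell_x=m/(8n)$ also satisfies that lemma, because $\mathcal E(\sqrt\ell)=0$ and $\sum_xN(x)/\ell_x=8n$. No linear system is then needed.

## B Additional Proofs

Let $\mathcal F_t$ denote the history up to time $t$.

### Proof of Lemma 1

Clearly $\ell_x\ge1$. Since $\sum_xG_x=m\ge16n$, we have $\sum_x\ell_x=n+m/16\le m/8$.

Put $\beta=1-1/m$. For $t<m$ we have $\beta^t\ge1/e$. So if $P=Q$,
$$\mathbb EN(x)=\sum_{t<m}Q^t(x_0,x)\le eG_x\le44\ell_x.$$

To bound the energy, define the antisymmetric flow
$$J(x,y)=G_xQ(x,y)-G_yQ(y,x)=\pi_xQ(x,y)\Big(\frac{G_x}{\pi_x}-\frac{G_y}{\pi_y}\Big).$$
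Number the states so that $G_x/\pi_x$ is nonincreasing. Then $J(x,y)\ge0$ for $x<y$. For each $k<n$, antisymmetry gives
$$\sum_{x\le k<y}J(x,y)=\sum_{x\le k}\big(G_x-(GQ)_x\big)\le\sum_{x\le k}\big(G_x-\beta(GQ)_x\big)\le1.$$
Every pair $x<y$ crosses one of these cuts, so $\sum_{x<y}|J(x,y)|\le n$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\mathcal E(\sqrt\ell)\le\frac12\sum_{x,y}|Q(x,y)-Q(y,x)|+\frac1{16}\sum_{x<y}|J(x,y)|\le2n.\qquad\blacksquare$$

### Proof of Proposition 1

For a positive vector $g$, put $v_x=\ln(g_x/\sqrt{\pi_x})$. Let $\phi_g(x)$ be the Lebesgue measure of
$$(-\infty,v_x]\cap\bigcup_y[v_y,v_y+1].$$
Thus $0\le\phi_g\le n$. We need two further properties.

First, $\phi_g(y)-\phi_g(x)\le e^{v_y-v_x}-1$. If $v_y\ge v_x$, the left side is at most $v_y-v_x$. If $a=v_x-v_y>0$, it is at most $-\min\{a,1\}\le e^{-a}-1$. Reversibility gives $\bar Q(x,y)=Q(x,y)\sqrt{\pi_x/\pi_y}$, so averaging over $y$ yields
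$$\sum_yQ(x,y)\phi_g(y)-\phi_g(x)\le\frac{(\bar Qg)_x}{g_x}-1.\tag{2}$$

Second, changing one coordinate of $v$ by $s$ changes each value of $\phi_g$ by at most $2|s|$. Moving the interval accounts for at most $|s|$, and so does moving the endpoint.

Let $g_t=\sqrt{N_t+\ell}$. Fix $t$, and write $x=X_t$ and $h=(g_t+g_{t+1})/2$. The vector $g_{t+1}$ is $\mathcal F_t$-measurable. It differs from $g_t$ only at $x$, where $2h_x\,(g_{t+1}-g_t)_x=1$. By the symmetry of $\bar Q$ and (2),
$$\begin{aligned}\mathcal E(g_{t+1})-\mathcal E(g_t)&=2(g_{t+1}-g_t)^\top(I-\bar Q)h=1-\frac{(\bar Qh)_x}{h_x}\\&\le\phi_h(X_t)-\mathbb E[\phi_h(X_{t+1})\mid\mathcal F_t].\end{aligned}$$
Replace $h$ by $g_t$ in the first term and by $g_{t+1}$ in the second. By the second property, the total cost is at most
$$2\ln\frac{g_{t+1}(x)}{g_t(x)}=\ln\Big(1+\frac1{N_t(x)+\ell_x}\Big)\le\frac1{\ell_x}.$$
Take expectations and sum over $t$. The $\phi$ terms telescope, and Lemma 1 gives
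$$\mathbb E\,\mathcal E(g_m)\le\mathcal E(\sqrt\ell)+n+\mathbb E\sum_x\frac{N(x)}{\ell_x}\le47n.$$
Hence $\mathbb EB\le91n$ and $\mathbb P(B>1000n)<1/10$.

When $P=Q$, each factor of $W$ has conditional mean at most one. So $\mathbb EW\le1$ and $\mathbb P(W\ge10)\le1/10$. $\blacksquare$

### Proof of Lemma 2

Let $\bar S(x,y)=\sqrt{S(x,y)S(y,x)}$. Cauchy–Schwarz over paths gives $\bar S^k(x,y)\le\sqrt{S^k(x,y)S^k(y,x)}$ for all $k$. Gelfand's formula then gives $\rho(\bar S)\le\rho(S)$. Since $\bar S$ is symmetric,
$$\mathrm{Dist}(P,Q)\|f\|_2^2\le\|f\|_2^2-f^\top\bar Sf.\tag{3}$$
For an ordered pair $(x,y)$, put
$$a=f_x\sqrt{Q(x,y)},\quad b=f_y\sqrt{Q(y,x)},\quad c=f_x\sqrt{P(x,y)},\quad d=f_y\sqrt{P(y,x)}.$$
The right side of (3) is the sum over all ordered pairs of
$$\frac{a^2+b^2+c^2+d^2}4-\sqrt{abcd}=\frac{(a-b)^2}4+\frac{(c-d)^2}4+\frac{(\sqrt{ab}-\sqrt{cd})^2}2.$$
The numbers $a,b,c,d,\sqrt{ab},\sqrt{cd}$ lie in an interval of length at most $|c-a|+|a-b|+|b-d|$. The displayed quantity is therefore at most $3[(a-b)^2+(a-c)^2+(b-d)^2]$.

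The terms $(a-b)^2$ sum to $2\mathcal E(f)$. By (1), the terms $(a-c)^2$ sum to at most $\sum_xf_x^2D_x$, and so do the terms $(b-d)^2$. $\blacksquare$

### Proof of Lemma 3

Let $g=\sqrt{N+\ell}$ and $f=(g-\sqrt{2\ell})_+$. Since $g\le f+\sqrt{2\ell}$, Lemma 1 gives
$$\|f\|_2\ge\sqrt m-\sqrt{m/4}=\sqrt m/2.$$
Since $\mathcal E(g)\le B\le1000n$,
$$\mathcal E(f)\le\mathcal E(g-\sqrt{2\ell})\le2\mathcal E(g)+4\mathcal E(\sqrt\ell)\le2008n.$$
Lemma 2 now yields $\sum_xf_x^2D_x\ge m\,\mathrm{Dist}(P,Q)/24-2008n$.

We also have $f_x^2\le(g_x^2-2\ell_x)_+=(N(x)-\ell_x)_+$. State $x$ is tested exactly $(N(x)-\lceil\ell_x\rceil)_+$ times, which is at least $f_x^2-1$. The claim follows from $D_x\le2$. $\blacksquare$

### Proof of Lemma 4

Write $w=w_x$ and $D=D_x$. By (1), $\mathrm{Var}\,w(Y)\le4D$. Hence $\mathbb E\|e_Y-p\|_x^2\le4+36\eta n\le6$.

On the support of $p$, let $u_y=\eta(z_yw(y)/p_y-1)\ge-\eta$. Since $w(y)/p_y\le1/q_y$,
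$$\frac{q_y}{(1-\eta)q_y+\eta z_y}\le\frac1{1+u_y}\le1-u_y+2u_y^2.$$
This also holds when $q_y=0$. Put $\xi=\sum_y(z_y-p_y)w(y)$ and $\chi=\sum_y(z_y-p_y)^2/p_y$. Then $\mathbb Eu_Y=\eta(D+\xi)$. Also
$$u_y/\eta=(w(y)-1)+w(y)(z_y-p_y)/p_y,$$
so (1) and $w\le3$ give $\mathbb Eu_Y^2\le\eta^2(8D+18\chi)$. As $\eta\le1/64$,
$$\mathbb E[u_Y-2u_Y^2]\ge\eta\Big(\frac{3D}4+\xi-36\eta\chi\Big).$$
If $D>0$, conclude with $D/4+\xi\ge-\xi^2/D$. If $D=0$, then $p=q$ and $\xi=0$, and the claim follows directly. $\blacksquare$

### Proof of Lemma 5

For $t\in\mathcal T$, let $r_t=\|\hat P_t(X_t,\cdot)-P(X_t,\cdot)\|_{X_t}^2$. Set $r_t=0$ otherwise.

At each tested time, multiply the ratio in Lemma 4, with $z=\hat P_t(X_t,\cdot)$, by $\exp(\eta(D_{X_t}/2-r_t))$. The result has conditional mean at most one, because $1-a\le e^{-a}$. Apply Markov's inequality to the product. With probability at least $9/10$,
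$$\ln W\ge\frac\eta2\sum_{t\in\mathcal T}D_{X_t}-\eta\sum_tr_t-\ln10.\tag{4}$$
This is trivially true when $W=\infty$.

To control $\sum_tr_t$, define
$$M_t(x)=N_t(x,\cdot)-N_t(x)P(x,\cdot),\qquad\Phi_t=\sum_x\frac{\|M_t(x)\|_x^2}{\max\{N_t(x),\ell_x\}}.$$
At time $t$, only the term $x=X_t$ changes. The increment of $M_t(x)$ has conditional mean zero. By Lemma 4, the numerator therefore grows by at most $6$ in conditional expectation. The denominator does not decrease, and its new value is $1/c_t$.

At a tested time, the denominator moves from $k=N_t(x)\ge1$ to $k+1$. This reduces the old term by $\|M_t(x)\|_x^2/(k(k+1))\ge r_t/2$. In all cases,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le6c_t-r_t/2.$$

Let $I_t$ indicate that $\sum_{s\le t}c_s\le V$. It is $\mathcal F_t$-measurable and nonincreasing in $t$. Since $\Phi_0=0$ and $\Phi\ge0$, we have $\sum_tI_t(\Phi_{t+1}-\Phi_t)\ge0$. Consequently,
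$$\mathbb E\sum_tI_tr_t\le12\,\mathbb E\sum_tI_tc_t\le12V.$$
So $\sum_tI_tr_t\le120V$ with probability at least $9/10$. If $\sum_tc_t\le V$, every $I_t$ equals one, and (4) gives the claim. $\blacksquare$

### Proof of Theorem 1

Proposition 1 covers $P=Q$. Suppose $\mathrm{Dist}(P,Q)\ge\varepsilon$, and consider the event of Lemma 5 with $V=1000n$. If $B>1000n$, the algorithm rejects. Otherwise $\sum_tc_t\le\sum_xN(x)/\ell_x\le V$, and Lemma 3 gives
$$\ln W\ge\frac1{32n}\Big(\frac{\varepsilon m}{48}-1005n-120000n\Big)-\ln10\ge\frac{3995}{32}-\ln10>\ln10.$$
The algorithm again rejects. $\blacksquare$

### Proof of Theorem 2

Let $n=2k$, and write states as $(i,s)\in[k]\times\{\pm1\}$. Let every entry of $Q$ be $1/n$. Put $a=\sqrt{8\varepsilon}$, and draw independent uniform signs $\sigma_{ij}=\sigma_{ji}$ for $i\le j$. Define
$$P^\sigma\big((i,s),(j,s')\big)=\frac{1+a\sigma_{ij}ss'}n.$$
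This matrix is symmetric and stochastic. Each row of $S$ sums to $(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$. Hence $\mathrm{Dist}(P^\sigma,Q)\ge\varepsilon$.

Under every one of these kernels, the labels $i_1,\dots,i_m$ are independent and uniform. Given the labels and $\sigma$, the products $s_ts_{t+1}$ are independent signs. Their means are $0$ under $Q$ and $a\sigma_{i_ti_{t+1}}$ under $P^\sigma$.

Let $b_e$ count the steps whose unordered label pair is $e$, and put $Z=\sum_e\binom{b_e}2$. Given the labels, the $\chi^2$-divergence of the mixture over $\sigma$ from the null satisfies
$$1+\chi^2=\prod_e\frac{(1+a^2)^{b_e}+(1-a^2)^{b_e}}2\le\exp(a^4Z),$$
where we used $\binom b{2r}\le\binom b2^r/r!$. The conditional total variation distance is at most $\min\{1,\sqrt{\chi^2}/2\}\le\sqrt{a^4Z}$.

Consecutive steps share a label pair with probability $1/k$. Other pairs of steps do so with probability at most $2/k^2$. Thus $\mathbb EZ\le m^2/k^2+m/k$.

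If $m\le n/(200\varepsilon)$, then $a^2m/k\le0.08$. By Jensen's inequality and $a\le1$, the total variation distance is at most $\sqrt{0.0064+0.08}<1/3$. The two error probabilities cannot both be at most $1/3$. $\blacksquare$

### Proof of Corollary 1

Take $r=\lceil6\ln(K/\delta)\rceil$ consecutive blocks of the length in Theorem 1. For each prototype, run Algorithm 1 on every block and take the majority decision.

Theorem 1 holds from every initial state. So for a prototype that equals $P$ or is $\varepsilon$-far from it, each block errs with conditional probability at most $1/5$. By the Azuma–Hoeffding inequality, at least half of the blocks err with probability at most $e^{-0.18r}\le\delta/K$. A union bound finishes the proof. $\blacksquare$

## C Algorithm for General Kernels and Its Guarantees

> **Algorithm 2: MVS-LRT-2**
>
> 1. Set $\eta=1/(32n)$, $W=1$, and $\ell_x=1$ for every state-action pair $x$.
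> 2. Run Step 3 of Algorithm 1 on the transitions $(x,y)=(x_t,X_{t+1})$.
> 3. Reject if $W\ge10$, or if $Q(x_t,X_{t+1})<1/(10nm)$ for some $t$. Otherwise accept.

Here $\mathcal F_t$ includes the action at time $t$. The proof of Lemma 5 uses only that the current row is $\mathcal F_t$-measurable and that the next state is drawn from that row of $P$. It therefore applies with $x_t$ in place of $X_t$.

### Proof of Lemma 6

Let $L_t=\ln\big(P(x_t,X_{t+1})/Q(x_t,X_{t+1})\big)$. We bound $\sum_tL_t$ from below using the distance, and from above using the discrepancies.

**Lower bound.** Put $\theta=1+\varepsilon/2$. For a deterministic stationary policy $\mu$, let $S^\mu$ be the matrix of rows of $S$ that $\mu$ selects. Then $\theta\rho(S^\mu)\le1-\varepsilon/2$. So $(I-\theta S^\mu)^{-1}=\sum_k(\theta S^\mu)^k$ exists, and
$$u^\mu=(I-\theta S^\mu)^{-1}\mathbf1\ge\mathbf1.$$
The determinant of $I-\theta S^\mu$ has modulus at least $(\varepsilon/2)^n$. Its rows have $\ell_1$-norm at most $3$, so its cofactors have modulus at most $3^n$ by Hadamard's inequality. Cramer's rule gives $u^\mu\le n(6/\varepsilon)^n\le(12/\varepsilon)^n$.

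Choose $\mu$ to maximize $\mathbf1^\top u^\mu$, and write $u=u^\mu$. We claim that, for every state $s$ and action $a$,
$$1+\theta\sum_yS((s,a),y)\,u_y\le u_s.$$
Suppose the left side exceeds $u_s$ by $\kappa>0$, and let $\mu'$ be $\mu$ with action $a$ at $s$. Then $(I-\theta S^{\mu'})u=\mathbf1-\kappa e_s$. Hence $u^{\mu'}-u=\kappa(I-\theta S^{\mu'})^{-1}e_s\ge\kappa e_s$, which contradicts maximality.

It follows that $\theta^tu_{X_t}\exp(-\frac12\sum_{j<t}L_j)$ is a nonnegative supermartingale under any policy. By Markov's inequality, with probability at least $19/20$,
$$\sum_{t<m}L_t\ge2m\ln\theta-2n\ln(12/\varepsilon)-2\ln20\ge\frac{2\varepsilon m}3-3n\Lambda.\tag{5}$$
The last step uses $\ln\theta\ge\varepsilon/3$, $\ln(12/\varepsilon)\le\Lambda$ and $\Lambda\ge3$.

**Upper bound.** Fix a row $x$, with $p,q,w$ as before. By concavity of $a\mapsto a^{1/\Lambda}$,
$$\min\{(p_y/q_y)^{1/\Lambda},e\}\le1+\frac{w(y)-1}\Lambda+2\cdot\mathbf1\{p_y>3q_y\}.$$
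By (1), this gives
$$\mathbb E\big[\exp(\min\{L_t,\Lambda\}/\Lambda)\mid\mathcal F_t\big]\le1+3D_{x_t}\le e^{3D_{x_t}}.$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $19/20$,
$$\sum_{t<m}\min\{L_t,\Lambda\}\le3\Lambda\Big(\sum_{t<m}D_{x_t}+1\Big).\tag{6}$$
If no rare transition occurs, then $L_t\le\Lambda$ for all $t$. Combining (5) and (6) proves the lemma. $\blacksquare$

### Proof of Theorem 3

**(a)** If $P=Q$, a rare transition occurs with probability at most $mn/(10nm)=1/10$. As before, $\mathbb P(W\ge10)\le1/10$.

Now suppose $\mathrm{Dist}(P,Q)\ge\varepsilon$, and put $d=nA$. On every trajectory,
$$\sum_tc_t\le d(1+\ln m)\le d\Lambda.$$
With probability at least $7/10$, the events of Lemma 5, with $V=d\Lambda$, and of Lemma 6 both hold. If a rare transition occurs, the test rejects. Otherwise, since only the first use of each row is untested and $D_x\le2$,
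$$\sum_{t\in\mathcal T}D_{x_t}\ge\frac{2\varepsilon m}{9\Lambda}-4d.$$
Using $\varepsilon m\ge1600d\Lambda^2$ and $\Lambda\ge3$, we obtain
$$\ln W\ge\frac1{32n}\Big(\frac{\varepsilon m}{9\Lambda}-2d-120d\Lambda\Big)-\ln10\ge\frac{57\,d\Lambda}{32n}-\ln10>\ln10.$$
So the test rejects.

**(b)** Let $\beta=2\varepsilon$. Under $Q$, every action stays in place with probability $1-\beta$ and otherwise moves to a uniformly random different state. Under $P^\psi$, the move from $(s,a)$ instead goes to a fixed state $\psi(s,a)\ne s$. Every row of $S$ sums to
$$1-\beta+\beta/\sqrt{n-1}\le1-\varepsilon,$$
so $\mathrm{Dist}(P^\psi,Q)\ge\varepsilon$.

Draw the values $\psi(s,a)$ independently and uniformly. Let the policy play action $r$ throughout its $r$-th sojourn in each state, for $r\le A$, and action $1$ afterwards. Each departure then reveals a fresh value of $\psi$ until some state begins its $(A+1)$-th sojourn. Up to that time, the mixture and the null can be coupled to agree.

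Such a sojourn requires at least $A$ entries into one state. Under $Q$, each step enters a given state with conditional probability at most $\beta/(n-1)$. For $m\le nA/(30\varepsilon)$, the total variation distance is therefore at most
$$n\binom mA\Big(\frac\beta{n-1}\Big)^A\le n\Big(\frac{em\beta}{(n-1)A}\Big)^A\le n\,4^{-A}\le\frac1n<\frac13.$$
No test can have both error probabilities at most $1/3$. $\blacksquare$
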